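# A Short Convergence Proof for Recursive Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recursive Counterfactual Regret Minimization (ReCFR) solves two-player zero-sum imperfect information games without storing cumulative regrets. Liu, Li, and Togelius derived its $O(1/\sqrt T)$ convergence rate from a regret bound that holds for every positive schedule of its parameters. This paper gives a shorter, self-contained proof of that bound. The proof rests on one elementary lemma, which compares two solutions of the same value recursion. It needs no reach-weighted regret decomposition, regularizer, or convex duality. The resulting bound is at least as strong as the original in every term, and it remains valid when parameters are zero.

**Index Terms**—Extensive-Form Games, Counterfactual Regret Minimization, Regret Matching, Convergence Analysis.

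## I. Introduction

In an Imperfect Information Game (IIG), a player must act without knowing the exact state of play. For two-player zero-sum IIGs, Counterfactual Regret Minimization (CFR) [1] approximates a Nash equilibrium by accumulating regrets at every information set (infoset). These running sums are costly to learn with neural networks. Liu, Li, and Togelius [2] therefore introduced Recursive CFR (ReCFR), which rebuilds its regrets at each iteration from the Recursive Substitute Values (RSVs) of Brown and Sandholm [3].

At iteration $t$, ReCFR prescribes the squared norm $\lambda^t(I)$ of the positive regrets at each infoset $I$. Let $r^t(I)$ be the vector of instantaneous regrets, and let $\lambda^0(I)=0$. The main theorem of [2] (Theorem 2 there) states that, if $\lambda^t(I)>0$ for all $I$ and $t\ge1$, the total regret of player $p$ satisfies

$$
R^T_p\le\sum_{t=1}^T\sum_{I\in\mathcal I_p}\frac{\big(\lambda^{t-1}(I)-\lambda^t(I)+\|r^t(I)\|^2\big)_+}{2\sqrt{\lambda^t(I)}}+\sum_{I\in\mathcal I_p}\sqrt{\lambda^T(I)}.\tag{1}
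$$

The usual analysis of CFR does not give (1). Rebuilding the value of one infoset changes the regrets of its ancestors, so the infosets cannot be analyzed as separate runs of regret matching.

In this paper, this interaction is handled by a direct comparison. Lowering the value of an infoset by $d$, from a level no higher than its best action value, raises the norm of its positive regrets by at least $d$. So a gap between two systems of values must show up in their regret norms, which are the quantities that ReCFR controls.

The paper makes two contributions:

- A comparison lemma for substitute values is proven (Lemma 1).
- Two applications of the lemma give a strengthening of (1) for all nonnegative parameters (Theorem 1). Both convergence rates for ReCFR in [2] follow (Corollary 1).

Section II reviews earlier work, and Section III fixes the notation. Section IV presents the lemma, Section V applies it to ReCFR, and Section VI concludes. Complete proofs are in the appendices.

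## II. Related Work

We know of two earlier analyses of this update rule. The original one [2] first proves two identities that expand a payoff difference into a reach-weighted sum of local regrets, one for counterfactual values and one for RSVs. At each iteration, it combines three such expansions, evaluated at the next strategy. The resulting fractions are estimated with the Fenchel–Young inequality.

The second analysis is due to Liu, Jiang, Li, and Li [4], who treat the rule as Follow-the-Regularized-Leader (FTRL) with a regularizer that depends on the next strategy. They obtain a variant of (1) with the $\ell_1$ norm of the positive regrets in place of $\sqrt{\lambda^t(I)}$. Their proof uses a decomposition identity from [2] and a general theorem on adaptive FTRL [5].

Several ingredients of our proof are borrowed. The value recursion with freely chosen infoset values is from [3]. From [2] we keep the telescoping of the root value, and the observation that the regrets before and after rebuilding are both substitute regrets for the same iteration. The one-step estimate for regret matching is due to Blackwell [6] and Hart and Mas-Colell [7]. Passing local errors up the infoset tree goes back to [1].

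The closest relative of the local step in Lemma 1 is in Appendix C of [2]. It shows that, for a fixed norm, the infoset value is a nonexpansive function of the action values. That fact is used there for bootstrap learning, but not for the regret bound. Zhang, Anagnostides, and Sandholm [8] also shift a regret vector to a prescribed norm, within a single local learner. We claim no novelty for the one-dimensional estimate on such shifts. Our contribution is the comparison over the whole tree with unequal norms, and the proof of (1) that it gives.

## III. Notations and Background

Consider a finite two-player zero-sum game with perfect recall, and fix a player $p\in\{1,2\}$. Its infosets form the set $\mathcal I_p$, and $A(I)$ is the set of actions at $I$. As in [2], the game starts at an infoset $I_0$ of $p$, which can be arranged by adding a root with one action. For a vector $x$, we write $x_+$ for its coordinatewise positive part and $\|x\|$ for its Euclidean norm.

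Let $Succ(I,a)$ and $Z(I,a)$ be, respectively, the infosets of $p$ and the terminal histories at which the most recent move of $p$ was action $a$ at $I$. Let $Succ(I)=\bigcup_a Succ(I,a)$. By perfect recall, each infoset of $p$ other than $I_0$ belongs to exactly one set $Succ(I,a)$.

For a strategy profile $\sigma=\langle\sigma_p,\sigma_{-p}\rangle$, let $\pi^\sigma_p(h)$ be the product of the action probabilities of $p$ along a history $h$. It has a common value $\pi_p^\sigma(I)$ for all $h\in I$. Let $\pi^\sigma_{-p}(h)$ be the corresponding product for the opponent and chance, and let $\pi^\sigma_{-p}(I)=\sum_{h\in I}\pi^\sigma_{-p}(h)$. The payoff at a terminal history $z$ is $u_p(z)$, and its expectation is $u_p(\sigma)$. The difference between the largest and smallest payoffs below $I$ is $\Delta(I)$.

### A. Counterfactual Values and Regrets

The *immediate payoff* $\ell^\sigma(I,a)=\sum_{z\in Z(I,a)}\pi^\sigma_{-p}(z)u_p(z)$ does not depend on $\sigma_p$. The *counterfactual values* are

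$$
v^\sigma(I,a)=\ell^\sigma(I,a)+\sum_{J\in Succ(I,a)}v^\sigma(J),\qquad v^\sigma(I)=\sum_a\sigma_p(I,a)\,v^\sigma(I,a).\tag{2}
$$

Unrolling (2) gives the usual formula $v^\sigma(I,a)=\sum_{h\in I}\pi^\sigma_{-p}(h)\,\mathbb E_\sigma[u_p\mid h\cdot a]$, where the expectation is over play continuing from $h\cdot a$. In particular, $v^\sigma(I_0)=u_p(\sigma)$.

Given profiles $\sigma^1,\sigma^2,\dots$, the *instantaneous regret* $r^t(I)$ is the vector with entries $v^{\sigma^t}(I,a)-v^{\sigma^t}(I)$. By (2), it is orthogonal to $\sigma^t_p(I)$. The *total regret* is

$$
R^T_p=\max_{\sigma'_p}\sum_{t=1}^T\big(u_p(\sigma'_p,\sigma^t_{-p})-u_p(\sigma^t)\big).
$$

The *average strategy* $\bar\sigma^t_p(I)$ is the mean of $\sigma^1_p(I),\dots,\sigma^t_p(I)$ with weights $\pi_p^{\sigma^k}(I)$. It is arbitrary if all weights vanish. It has the following standard property, proven in Appendix A:

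$$
t\,\pi^{\bar\sigma^t}_{-p}(h)=\sum_{k=1}^t\pi^{\sigma^k}_{-p}(h).\tag{3}
$$

The *exploitability* of $\sigma$ is $\epsilon(\sigma)=\sum_p\max_{\sigma'_p}u_p(\sigma'_p,\sigma_{-p})$. Equation (3) and $u_1+u_2=0$ give $\epsilon(\bar\sigma^T)=(R^T_1+R^T_2)/T$.

### B. Recursive Substitute Values (RSVs) and ReCFR

We write $V^t$ for $t$ times the RSVs at iteration $t$. In the notation of [2], $V^t=t\,v_p'^{\,\bar\sigma^t}$. Let

$$
L^t=t\,\ell^{\bar\sigma^t}=\sum_{k=1}^t\ell^{\sigma^k},
$$

where the second equality follows from (3). Given parameters $\lambda^t(I)\ge0$, ReCFR computes, from the leaves to the root,

$$
V^t(I,a)=L^t(I,a)+\sum_{J\in Succ(I,a)}V^t(J).\tag{4}
$$

It chooses $V^t(I)\le\max_aV^t(I,a)$ so that the *substitute regret* $R'^t(I)=\big(V^t(I,a)-V^t(I)\big)_{a\in A(I)}$ satisfies

$$
\|R'^t(I)_+\|^2=\lambda^t(I).\tag{5}
$$

There is exactly one such choice, because the left side decreases continuously and strictly from $\infty$ to $0$ as $V^t(I)$ increases to $\max_aV^t(I,a)$. At $t=0$, all of $L^0$, $V^0$, $R'^0$, and $\lambda^0$ are zero.

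The next strategy is given by *regret matching*: $\sigma^{t+1}_p(I)$ is proportional to $R'^t(I)_+$. If this vector is zero, we allow any distribution, which covers the choices made in [2].

## IV. A Comparison Lemma for RSVs

Equations (2) and (4) use the same linear recursion for action values, but different rules for infoset values. We give the common part a name.

**Definition 1.** A *value table* for a payoff vector $L$ is a collection of real numbers $X(I)$ and $X(I,a)$ such that

$$
X(I,a)=L(I,a)+\sum_{J\in Succ(I,a)}X(J)\qquad\text{for all } I\in\mathcal I_p,\ a\in A(I).
$$

Its *regret norm* at $I$ is

$$
N_X(I)=\Big(\sum_a\big(X(I,a)-X(I)\big)_+^2\Big)^{1/2}.
$$

The table is *proper* if $X(I)\le\max_aX(I,a)$ for every $I$.

Thus $v^\sigma$ is a proper table for $\ell^\sigma$, and $V^t$ is a proper table for $L^t$ with regret norms $\sqrt{\lambda^t(I)}$. By linearity, the sum of tables for $L$ and $L'$ is a table for $L+L'$.

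**Lemma 1.** *If $X$ and $Y$ are value tables for the same payoff vector and $X$ is proper, then*

$$
X(I_0)-Y(I_0)\le\sum_{I\in\mathcal I_p}\big(N_Y(I)-N_X(I)\big)_+.
$$

The proof is in Appendix A. Neither the statement nor the proof involves a strategy or a reach probability.

## V. Properties of Recursive CFR

### A. Regret Bound and Convergence Rate

At iteration $t$, there are two natural tables for $L^t$. One is the rebuilt table $V^t$. The other is $V^{t-1}+v^{\sigma^t}$, which an ordinary CFR step would produce. Regret matching keeps the squared regret norm of the latter at most $\lambda^{t-1}(I)+\|r^t(I)\|^2$. So, by Lemma 1, rebuilding raises the root value by at most the sum over infosets of

$$
e^t(I)=\Big(\sqrt{\lambda^{t-1}(I)+\|r^t(I)\|^2}-\sqrt{\lambda^t(I)}\Big)_+.
$$

A second use of the lemma compares the values of any fixed strategy with $V^T$. Together, the two comparisons give the theorem.

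**Theorem 1.** *Suppose player $p$ runs ReCFR for $T$ iterations with arbitrary parameters $\lambda^t(I)\ge0$, against any sequence of opponent strategies. Then*

$$
R^T_p\le\sum_{t=1}^T\sum_{I\in\mathcal I_p}e^t(I)+\sum_{I\in\mathcal I_p}\sqrt{\lambda^T(I)}.\tag{6}
$$

*In particular, (1) holds if $\lambda^t(I)>0$ for all $I$ and $t\ge1$.*

The bound holds for each realized run, so the parameters may be chosen adaptively and need not be monotone. For the schedule proposed in [2], it gives the following rate.

**Corollary 1.** *Let $\lambda>0$, and let both players run ReCFR with $\lambda^t(I)=\lambda\,\pi^{\bar\sigma^t}_{-p}(I)\Delta^2(I)|A(I)|\,t$. Then*

$$
\epsilon(\bar\sigma^T)\le\frac{\max\{\sqrt\lambda,\,1/\sqrt\lambda\}}{\sqrt T}\sum_{p}\sum_{I\in\mathcal I_p}\sqrt{\pi^{\bar\sigma^T}_{-p}(I)}\;\Delta(I)\sqrt{|A(I)|}.
$$

Both results are proven in Appendix B. The case $\lambda=1$ is Corollary 1 of [2]. The general case implies Corollary 2 of [2], whose constant is $\sqrt\lambda+1/\sqrt\lambda$.

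### B. Discussion

**Relationship with earlier proofs.** Lemma 1 takes the place of both decomposition identities in [2], their combination at $\sigma^{t+1}$, and the Fenchel–Young estimate. The next strategy plays no part in our analysis of iteration $t$, so the regularizer of [4] and the FTRL theorem behind it are not needed either. The only property of regret matching that is used is the orthogonality of $R'^{t-1}(I)_+$ and $r^t(I)$.

**Small and zero parameters.** The proof in [2] divides by the normalizing constant of regret matching, and a term of (1) can diverge as $\lambda^t(I)\to0$. The proof of (6) has no such division, and it permits $\lambda^t(I)=0$ at any infosets and iterations. When all parameters are zero, ReCFR becomes fictitious play [2]. In that case, (6) reads $R^T_p\le\sum_{t,I}\|r^t(I)\|$, which is valid but does not imply convergence.

## VI. Conclusion

This paper derives the regret bound and the $O(1/\sqrt T)$ convergence rate of ReCFR from one comparison lemma and the classical one-step estimate for regret matching. The argument also removes the positivity assumption on the parameters. Since the lemma does not depend on how the two tables were produced, it may be useful for other algorithms that reset or re-estimate their values during a run.

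## Appendix A. Proofs for Average Strategies and Value Tables

### A. Proof for Equation (3)

Let $q$ be the opponent. We show $t\,\pi_q^{\bar\sigma^t}(h)=\sum_k\pi_q^{\sigma^k}(h)$ by induction on the length of $h$. At the root, both sides equal $t$. They change only when $q$ takes an action $a$ at some infoset $I$. Both are then multiplied by $\bar\sigma^t_q(I,a)$, by the definition of the average strategy. Multiplying by the fixed chance probabilities along $h$ gives (3). ∎

### B. Proof for Lemma 1

Put

$$
D(I)=\big(X(I)-Y(I)\big)_+,\qquad d(I)=D(I)-\sum_{J\in Succ(I)}D(J).
$$

Every infoset except $I_0$ has exactly one parent, so $\sum_Id(I)=D(I_0)\ge X(I_0)-Y(I_0)$. It therefore suffices to show that $d(I)\le N_Y(I)-N_X(I)$ whenever $d(I)>0$.

Fix such an $I$ and write $d=d(I)$. Then $D(I)>0$, so $D(I)=X(I)-Y(I)$. The tables have the same payoff vector, so for every action $a$,

$$
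X(I,a)-Y(I,a)\le\sum_{J\in Succ(I)}D(J)=X(I)-Y(I)-d.
$$

With $x_a=X(I,a)-X(I)$, this says that $Y(I,a)-Y(I)\ge x_a+d$. The set $S=\{a:x_a\ge0\}$ is nonempty because $X$ is proper. Also, $\sum_{a\in S}x_a\ge(\sum_{a\in S}x_a^2)^{1/2}=N_X(I)$. Hence

$$
N_Y(I)^2\ge\sum_{a\in S}(x_a+d)^2\ge N_X(I)^2+2d\,N_X(I)+d^2=\big(N_X(I)+d\big)^2.\qquad∎
$$

## Appendix B. Proofs for Recursive CFR

### A. Proof for Theorem 1

Fix $t\ge1$. Both $X=V^t$ and $Y=V^{t-1}+v^{\sigma^t}$ are tables for $L^t$, and $X$ is proper with $N_X(I)=\sqrt{\lambda^t(I)}$. The vector $R'^{t-1}(I)_+$ is a multiple, possibly zero, of $\sigma^t_p(I)$, so it is orthogonal to $r^t(I)$. Since $(b+c)_+\le|b_++c|$ for all real $b,c$,

$$
N_Y(I)^2=\big\|\big(R'^{t-1}(I)+r^t(I)\big)_+\big\|^2\le\big\|R'^{t-1}(I)_++r^t(I)\big\|^2=\lambda^{t-1}(I)+\|r^t(I)\|^2.
$$

Lemma 1 now gives

$$
V^t(I_0)-V^{t-1}(I_0)-u_p(\sigma^t)\le\sum_{I\in\mathcal I_p}e^t(I).\tag{7}
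$$

Next, fix a strategy $\sigma'_p$. The sum $X=\sum_{t=1}^Tv^{\langle\sigma'_p,\sigma^t_{-p}\rangle}$ is a table for $L^T$. It is proper because $X(I)=\sum_a\sigma'_p(I,a)X(I,a)$. Lemma 1 with $Y=V^T$, together with $N_X\ge0$, gives

$$
\sum_{t=1}^Tu_p(\sigma'_p,\sigma^t_{-p})-V^T(I_0)\le\sum_{I\in\mathcal I_p}\sqrt{\lambda^T(I)}.\tag{8}
$$

Add (7) for $t=1,\dots,T$ to (8). The root values cancel, as $V^0=0$. Maximizing over $\sigma'_p$ proves (6).

Finally, $\sqrt b-\sqrt c\le(b-c)/(2\sqrt c)$ for $b\ge0$ and $c>0$. Taking $b=\lambda^{t-1}(I)+\|r^t(I)\|^2$ and $c=\lambda^t(I)$ shows that $e^t(I)$ is at most the corresponding fraction in (1). ∎

### B. Proof for Corollary 1

Fix $p$ and $I\in\mathcal I_p$. By perfect recall, $\pi^{\sigma^t}_{-p}(I)$ is the probability of reaching $I$ when $p$ always takes the actions leading to it, so it is at most $1$. The unrolled form of (2) shows that each entry of $r^t(I)$ has absolute value at most $\pi^{\sigma^t}_{-p}(I)\Delta(I)$. Thus

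$$
\|r^t(I)\|^2\le g^t:=\pi^{\sigma^t}_{-p}(I)\Delta^2(I)|A(I)|.
$$

Let $G^t=\sum_{k=1}^tg^k$. By (3), $\lambda^t(I)=\lambda G^t$, and so

$$
\lambda^{t-1}(I)+\|r^t(I)\|^2\le\lambda^t(I)+(1-\lambda)g^t.
$$

If $\lambda\ge1$ or $G^t=0$, then $e^t(I)=0$. Otherwise,

$$
e^t(I)\le\frac{(1-\lambda)g^t}{2\sqrt{\lambda G^t}}\le\frac{1-\lambda}{\sqrt\lambda}\Big(\sqrt{G^t}-\sqrt{G^{t-1}}\Big).
$$

Summing over $t$, the total contribution of $I$ to (6) is at most

$$
\Big(\frac{(1-\lambda)_+}{\sqrt\lambda}+\sqrt\lambda\Big)\sqrt{G^T}=\max\{\sqrt\lambda,\,1/\sqrt\lambda\}\sqrt{G^T}.
$$

Since $G^T=T\,\pi^{\bar\sigma^T}_{-p}(I)\Delta^2(I)|A(I)|$, summing over the infosets of both players and dividing by $T$ gives the stated bound. ∎
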